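\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\mathsf T}
\newcommand{\one}{\mathbf 1}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}

\title{Discovering Influencers Who Choose When to Speak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for recovering a social graph and its influential agents from public beliefs assume that agents publish in every round. Real users post when they want to, and that may depend on what they have just learned. This work asks whether influence can still be identified when each agent times its truthful posts by an unknown rule. For adaptive social learning with step-size $\delta$, and silences that outlast $t$ days with probability $O((1-p)^t)$, the answer is governed by $\alpha=\log(1-p)/\log(1-\delta)$. Under a non-degeneracy condition, the minimax error for the graph and the influences after $T$ days is of order $T^{-1/2}$ if $\alpha>2$, $\sqrt{\log T/T}$ if $\alpha=2$, and $T^{-(1-1/\alpha)}$ if $1<\alpha<2$. If $\alpha\le1$, so that agents need not post faster than they forget, then networks with different top influencers can generate identically distributed records. The optimal rates are attained by a closed-form estimator that uses neither $p$, nor the likelihoods, nor a model of posting. Its error has a finite-sample bound that can be computed from the posts.
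\end{abstract}

\begin{IEEEkeywords}
Social learning, social influence, graph learning, selective posting, optional stopping, minimax rates.
\end{IEEEkeywords}

\section{Introduction and Related Work}

In non-Bayesian social learning, agents seek the true state of nature by alternating between private evidence and the opinions of their neighbors~\cite{jadbabaie,lalitha}. The adaptive variant of~\cite{asl} discounts the past by a factor $1-\delta$ per round. An outsider who sees the exchanged beliefs can try to infer who listens to whom~\cite{explain} and whose evidence matters most~\cite{source,causal}. In particular, Shumovskaia, Kayaalp, Cemri and Sayed~\cite{source} define the influence of an agent as its centrality times its informativeness, and they estimate both factors without knowing the likelihoods.

The analysis in~\cite{source} requires one belief per agent per round. Twitter does not supply this, and the experiments there fill each silent day with the user's previous value. That step raises a question. A user who stays quiet after unwelcome news never states a false belief, but the beliefs that it does state form a selected sample. \emph{Can influencers be discovered when they choose when to speak, and the observer does not know how they choose?}

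For independent data the answer would be negative, since a mean is not identified under unknown selection~\cite{manski,ma}. Beliefs, however, have memory. Evidence withheld today is still present, with a discount, in the next post. We show that the outcome depends on whether silences end faster than this memory fades. There are two sharp thresholds for the posting rate $p$. Influence can be learned if and only if $p>\delta$, and it can be learned at the usual rate $T^{-1/2}$ if and only if $p>2\delta-\delta^2$. We determine the minimax rate in between and at both boundaries.

Work on asynchronous and event-triggered social learning~\cite{async,mitra} studies whether the agents find the truth, rather than the inverse problem. Graph learning under partial observability~\cite{partial} hides a fixed set of agents. Closer to our problem, Plevrakis~\cite{plevrakis} learns a censored linear system at rate $T^{-1/2}$, up to logarithms, assuming Gaussian noise and an oracle for the censoring sets. The econometric methods of~\cite{hallrust,duffie} allow state-dependent sampling through a parametric model of the sampling rule. Here both the noise law and the rule are unknown, and the rule may change after every post. To our knowledge, neither the thresholds nor the rates have been published before for such a problem.

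Our tools have classical origins. The estimator rests on a discounted form of Wald's identity~\cite{wald}; martingales of this kind are familiar from first-passage problems for autoregressions~\cite{novikov}. Baley and Blanco~\cite{baley} use optional stopping in a similar spirit, to read the parameters of a latent state from the times and sizes of its adjustments. Our error bound uses the method of mixtures~\cite{robbins,pena}. The exact impossibility results use the filling scheme and maximal coupling of Markov chains~\cite{rost,griffeath,pitman}. The exponent $1-1/\alpha$ is also that of mean estimation under heavy tails~\cite{devroye}, although all signals and beliefs here are bounded.

Section~\ref{sec:model} adds silence to the learning model. Sections~\ref{sec:alg} and~\ref{sec:infl} construct the estimators, and Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:known} treats a known graph, including agents who keep reading while silent. Proofs are in the appendices.

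\section{Social Learning Model}\label{sec:model}

There are $N\ge2$ agents and, as in the Twitter study of~\cite{source}, two hypotheses $\theta_0,\theta_1$, one of which is the true state $\theta^\star$. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$. The matrix $A=[a_{\ell k}]$ is left-stochastic and its graph is strongly connected. We write $a_k$ for its $k$th column and $u$ for its Perron vector, so that $Au=u$ and $\one^\tr u=1$.

On day $i$, agent $k$ receives a signal $\zeta_{k,i}$. Signals are i.i.d.\ over days and independent across agents. Let
\begin{equation}
x_{k,i}\triangleq\log\frac{L_k(\zeta_{k,i}|\theta_0)}{L_k(\zeta_{k,i}|\theta_1)},\qquad m_k\triangleq\E x_{k,i}.
\end{equation}
Thus $|m_k|$ is the KL-divergence between the agent's true and false likelihoods.

\begin{Asm}[\textbf{Bounded evidence}]\label{a:bound}
For some constant $b$, we have $|x_{k,i}|\le b$ for all $k$ and $i$.
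\end{Asm}

We express beliefs as log-ratios of $\theta_0$ to $\theta_1$. Let $\nu_{k,i}$ be the private belief of agent $k$, let $y_{k,i}$ be its intermediate belief, and let $\Lambda_{k,i}$ be its most recent post. Fix a step-size $\delta\in(0,1)$ and put $\rho\triangleq1-\delta$. Every day the agent performs the adaptation step of~\cite{asl}:
\begin{equation}\label{eq:adapt}
y_{k,i}=\rho\,\nu_{k,i-1}+\delta x_{k,i}.
\end{equation}
It then decides whether to visit the platform. On a visit, it posts its belief and fuses the latest posts of its neighbors:
\begin{equation}\label{eq:post}
\begin{aligned}
\text{if $k$ posts:}&\quad \Lambda_{k,i}=y_{k,i}, &&\nu_{k,i}=a_k^\tr\Lambda_i;\\
\text{if $k$ is silent:}&\quad \Lambda_{k,i}=\Lambda_{k,i-1}, &&\nu_{k,i}=y_{k,i}.
\end{aligned}
\end{equation}
The vector $\Lambda_i$ is therefore filled in just as in~\cite{source}. Everyone posts on day $0$, with a fixed $\Lambda_0\in[-b,b]^N$, so all beliefs remain in $[-b,b]$. If everyone posts on days $i-1$ and $i$, we recover the standard recursion
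\begin{equation}\label{eq:asl}
\Lambda_i=\rho A^\tr\Lambda_{i-1}+\delta x_i.
\end{equation}

To allow randomized decisions, give each agent an independent uniform coin $U_{k,i}$ every day. Let $\F_i$ be the history of all signals and coins through day $i$. A \emph{spell} of agent $k$ runs from one of its posts, on day $s$, to its next post, on day $s+\tau$. The decision on day $i$ of a spell may be any measurable function of $\F_s$ and of the agent's own data $(\zeta_{k,t},U_{k,t})_{s<t\le i}$. We call these functions the \emph{posting rules}. They may be deterministic, nonstationary or coordinated. The next two conditions are imposed on every spell of every agent.

\begin{Asm}[\textbf{Length of silences}]\label{a:tail}
For some $p\in(0,1)$ and $C_0\ge1$, with $q\triangleq1-p$,
\begin{equation}
\Prob(\tau>t\mid\F_s)\le C_0q^t,\qquad t\ge0.
\end{equation}
\end{Asm}

\begin{Asm}[\textbf{Two-sided follow-ups}]\label{a:follow}
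For some $\eta>0$ and for both signs,
\begin{equation}
\Prob(\tau=1,\ \pm x_{k,s+1}\ge\eta\mid\F_s)\ge\eta.
\end{equation}
\end{Asm}

Assumption~\ref{a:follow} takes the place of the positive-definite covariance condition in~\cite{source}. It says that news in either direction sometimes prompts a post on the next day. It does not require those posts to be representative.

\section{Inverse Learning From Selective Posts}\label{sec:alg}

\subsection{Problem Statement}

The observer knows $\delta$ and sees the \emph{record}: the day, author and value of every post through day $T$. The matrix $A$, the likelihoods, the true state and the posting rules are unknown. The goal is to estimate $A$ and the numbers $m_k$. We take $T=2n$, dropping one day if necessary.

Filling in the silent days violates~\eqref{eq:asl}. Discarding them does not help either. Even if $A$ is given, the residuals from consecutive posts measure $\E[x_{k,s+1}\mid\tau=1]$ instead of $m_k$. These can have opposite signs for an agent that is never silent for more than one day.

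\subsection{Algorithm Development}

The remedy is to undo the discounting. Fix an agent $k$ and write $a\triangleq(a_{\ell k})_{\ell\ne k}$. For its $j$th spell, with starting day $s$ and length $\tau$, define the observable quantities
\begin{equation}
W_j\triangleq\rho^{-\tau},\quad Z_j\triangleq W_j-1,\quad
X_j\triangleq(\Lambda_{\ell,s}-\Lambda_{k,s})_{\ell\ne k},\quad
Y_j\triangleq W_j\Lambda_{k,s+\tau}-\Lambda_{k,s}.
\end{equation}

\begin{Lem}[\textbf{Spell regression}]\label{l:reg}
Every completed spell satisfies
\begin{equation}\label{eq:reg}
Y_j=X_j^\tr a+Z_jm_k+M_j,\qquad M_j\triangleq\delta\sum_{t=1}^{\tau}\rho^{-t}(x_{k,s+t}-m_k).
\end{equation}
\end{Lem}
\begin{proof}
By~\eqref{eq:adapt}--\eqref{eq:post}, $\Lambda_{k,s+\tau}=\rho^\tau a_k^\tr\Lambda_s+\delta\sum_{t=1}^\tau\rho^{\tau-t}x_{k,s+t}$. Multiply by $\rho^{-\tau}$. Then use $a_k^\tr\Lambda_s=\Lambda_{k,s}+X_j^\tr a$ and $\delta\sum_{t=1}^\tau\rho^{-t}=\rho^{-\tau}-1$.
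\end{proof}

The coefficient of each signal in $M_j$ is fixed before that signal arrives. Hence $M_j$ is a stopped martingale under every posting rule. Ordinary least squares is still unsuitable, because the regressor $Z_j$ can be correlated with $M_j$. We use instead the fact that $Z_j$ is always positive.

\medskip\noindent\textbf{Algorithm 1 (Graph learning from selective posts).} For each agent $k$:
\begin{enumerate}
\item Let $J_1$ be the set of spells completed by day $n$. Compute
\begin{equation}
G=\sum_{j\in J_1}X_jX_j^\tr,\qquad v_Y=G^{-1}\sum_{j\in J_1}X_jY_j,\qquad v_Z=G^{-1}\sum_{j\in J_1}X_jZ_j.
\end{equation}
\item Let $J_2$ be the set of spells that start on or after day $n$, end by day $T$, and satisfy $X_j^\tr v_Z\le0$. Compute
\begin{equation}
S=\sum_{j\in J_2}(Z_j-X_j^\tr v_Z),\qquad
\widehat m_k=\frac1S\sum_{j\in J_2}(Y_j-X_j^\tr v_Y),\qquad
\widehat a=v_Y-\widehat m_kv_Z.
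\end{equation}
\end{enumerate}
If $G$ is singular, set $v_Y=v_Z=0$. If $J_2$ is empty, set $\widehat m_k=0$.
\medskip

The first step determines $(a,m_k)$ up to a line, and the second selects a point on that line. The sign test is decided at the start of a spell, so it preserves the martingale property. It also guarantees
\begin{equation}\label{eq:S}
S\ge\delta|J_2|,
\end{equation}
because $Z_j\ge\rho^{-1}-1\ge\delta$. No choice of timing can make the terms of $S$ cancel.

\section{Global Influence Identification}\label{sec:infl}

With two hypotheses, the influence defined in~\cite{source} is
\begin{equation}
I_k\triangleq u_k|m_k|.
\end{equation}
It depends on whom the agents trust and on what they know, but not on their posting rules. To estimate it, complete each $\widehat a$ with the self-weight $1-\one^\tr\widehat a$, and take the Euclidean projection of this column onto the probability simplex. The result is a left-stochastic matrix $\widehat A$. Let $\widehat u$ be any probability vector with $\widehat A\widehat u=\widehat u$, and put $\widehat I_k\triangleq\widehat u_k|\widehat m_k|$.

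For uniform bounds we quantify connectivity by
\begin{equation}\label{eq:conn}
\|w-Aw\|_1\ge\eta\|w\|_1\quad\text{whenever }\one^\tr w=0.
\end{equation}
Every strongly connected $A$ satisfies this for small enough $\eta$, since its only fixed vectors are multiples of $u$. For $w=\widehat u-u$ we have $w-Aw=(\widehat A-A)\widehat u$. Therefore,
\begin{equation}\label{eq:pert}
|\widehat I_k-I_k|\le|\widehat m_k-m_k|+\frac{b\sqrt N}{\eta}\|\widehat A-A\|_{\rm F}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

The first result places no restriction on the length of silences. Given $b$, its right-hand sides can be computed from the record.

\begin{Thm}[\textbf{Observable error bound}]\label{t:cert}
Let Assumption~\ref{a:bound} hold. Fix an agent $k$ and constants $V_0>0$ and $\epsilon\in(0,1)$. Let $V\triangleq\delta\sum_j(W_j^2-1)$, summed over the spells completed by day $T$, and put
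\begin{equation}
B\triangleq b\sqrt{(V+V_0)\log\frac{N^2(V+V_0)}{\epsilon^2V_0}},\qquad
D_1\triangleq\frac{2b\sqrt N B}{\lambda_{\min}(G)},\qquad
D_2\triangleq\frac{B+2b\sqrt N|J_2|D_1}{S}.
\end{equation}
With probability at least $1-\epsilon$, if $G$ is invertible and $J_2$ is nonempty, then
\begin{equation}
|\widehat m_k-m_k|\le D_2,\qquad \|\widehat a-a\|_2\le D_1+\|v_Z\|_2D_2.
\end{equation}
\end{Thm}
\begin{proof}See Appendix~\ref{x:cert}.\end{proof}

From now on, a \emph{network} consists of a matrix $A$, likelihoods, a true state and posting rules. Let $\mathcal M$ be the class of networks that satisfy Assumptions~\ref{a:bound}--\ref{a:follow} and~\eqref{eq:conn} with given $(N,\delta,b,p,C_0,\eta)$. Constants below may depend on these parameters and on $\epsilon$, but not on $T$ or on the network. The next lemma shows that the agents cannot deprive the algorithm of usable spells.

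\begin{Lem}[\textbf{Persistent excitation}]\label{l:exc}
For each $\epsilon\in(0,1)$ there are $\kappa>0$ and $T_0$ such that, for every network in $\mathcal M$, every agent and every $T\ge T_0$,
\begin{equation}
\Prob\big(\lambda_{\min}(G)\ge\kappa T\ \text{ and }\ |J_2|\ge\kappa T\big)\ge1-\epsilon.
\end{equation}
\end{Lem}
\begin{proof}See Appendix~\ref{x:exc}.\end{proof}

Define
\begin{equation}\label{eq:rate}
\alpha\triangleq\frac{\log q}{\log\rho},\qquad
r_T\triangleq\begin{cases}
T^{-1/2},&\alpha>2,\\
\sqrt{\log T/T},&\alpha=2,\\
T^{-(1-1/\alpha)},&1<\alpha<2,\\
1,&\alpha\le1.
\end{cases}
\end{equation}

\begin{Thm}[\textbf{Achievable rates}]\label{t:upper}
Suppose that $p>\delta$. For each $\epsilon\in(0,1)$ there is a constant $C$ such that, for all large $T$,
\begin{equation}
\sup_{\mathcal M}\ \Prob\Big(\|\widehat A-A\|_{\rm F}+\max_k|\widehat I_k-I_k|>Cr_T\Big)\le\epsilon.
\end{equation}
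\end{Thm}
\begin{proof}See Appendix~\ref{x:upper}.\end{proof}

In particular, the top influencer is found once its lead exceeds $2Cr_T$. The algorithm does not need to know which regime applies.

We turn to the converse. Changing an agent's weights displaces the belief with which it starts a spell. After $t$ days, a fraction $\rho^t$ of that displacement remains. Silences of probability $O(\rho^t)$ turn out to be enough to hide it completely.

\begin{Thm}[\textbf{Any two graphs can look alike}]\label{t:disguise}
Let Assumption~\ref{a:bound} hold, and suppose that each $x_{k,i}$ has a density whose total variation on $\mathbb R$ is at most $\Gamma$. Let $A^+$ and $A^-$ be any two combination matrices. There are posting rules for $A^+$ and for $A^-$ under which the entire infinite records have the same law, and every spell of agent $k$ satisfies
\begin{equation}\label{eq:disguise}
\Prob(\tau>t\mid\F_s)\le\frac{b\Gamma}{2\delta}\,\|a_k^+-a_k^-\|_1\,\rho^t,\qquad t\ge1.
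\end{equation}
\end{Thm}
\begin{proof}See Appendix~\ref{x:disguise}.\end{proof}

The equality of laws includes the posting days, and every post is truthful. When $p>\delta$, Assumption~\ref{a:tail} forces the disguise to end, but it can last long enough to slow down every estimator. This remains true in the subclass $\mathcal M_0\subset\mathcal M$ in which each agent posts with probability at least $p$ on every day, whatever its signals and the past.

\begin{Thm}[\textbf{Matching lower bounds}]\label{t:lower}
There is $\eta_0=\eta_0(b,p)>0$ with the following property. If $\eta\le\eta_0$, then there is $c>0$ such that, for all large $T$, the class $\mathcal M$ contains two networks with the same likelihoods for which:
\begin{enumerate}
\item agent $1$ is the most influential in the first network and agent $2$ in the second, each with a lead of at least $cr_T$;
\item $\|A^+-A^-\|_{\rm F}\ge2cr_T$ and $|I_1^+-I_1^-|\ge2cr_T$;
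\item the laws of the two records are within $1/2$ in total variation.
\end{enumerate}
If $\alpha>1$, both networks belong to $\mathcal M_0$. If $\alpha\le1$, they do not depend on $T$ and their records have the same law.
\end{Thm}
\begin{proof}See Appendix~\ref{x:lower}.\end{proof}

Any test between these networks errs with probability at least $1/4$ under one of them. The same therefore holds for naming the top influencer, and for estimating $A$ or $I_1$ with error below $cr_T$. Together with Theorem~\ref{t:upper} and the boundedness of the parameters, this shows that \emph{$r_T$ is the minimax rate over $\mathcal M$ in all four regimes}.

For $p\le\delta$, we prove exact non-identifiability in $\mathcal M$ only. In $\mathcal M_0$ we obtain that no polynomial rate is possible. Indeed, this class contains the corresponding class for every $p'>\delta$, and the exponent in~\eqref{eq:rate} tends to zero as $p'\downarrow\delta$.

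The loss is caused by selection, not by the scarcity of posts. If decisions do not depend on the signals received during the spell, one can run Algorithm~1 on the spells with $\tau=1$ alone. The noise remains a martingale, $V=O(T)$, and the proof of Lemma~\ref{l:exc} uses only such spells. The rate is then $T^{-1/2}$ for every $p>0$.

\section{Application to Known Follower Graphs}\label{sec:known}

The Twitter benchmark in~\cite{source} takes $A$ from the follower graph, with uniform weights. If $A$ is known in this way, only the informativeness $|m_k|$ remains to be learned. We can then also allow an agent to \emph{read while silent}, meaning that on every day
\begin{equation}\label{eq:lurk}
\nu_{k,i}=a_{kk}y_{k,i}+\sum_{\ell\ne k}a_{\ell k}\Lambda_{\ell,i},\qquad a_{kk}>0.
\end{equation}
Define the memory of agent $k$ by $\rho_k\triangleq\rho$ under~\eqref{eq:post}, and $\rho_k\triangleq\rho a_{kk}$ under~\eqref{eq:lurk}. In both cases, the post that ends spell $j$ equals a known function of the earlier record plus
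\begin{equation}\label{eq:Xi}
\Xi_j\triangleq\delta\sum_{t=1}^{\tau_j}\rho_k^{\tau_j-t}x_{k,s_j+t}.
\end{equation}
The observer can thus compute, from the completed spells,
\begin{equation}\label{eq:known}
\widetilde m_k\triangleq\frac{\sum_j\rho_k^{-\tau_j}\Xi_j}{\delta\sum_j\sum_{t=1}^{\tau_j}\rho_k^{-t}}.
\end{equation}

\begin{Thm}[\textbf{Threshold for a known graph}]\label{t:known}
Fix $A$ and an agent $k$, and impose Assumptions~\ref{a:bound} and~\ref{a:tail}.
\begin{enumerate}
\item If $q<\rho_k$, then $\widetilde m_k-m_k=O(r_T)$ in probability, uniformly over likelihoods and posting rules, where $r_T$ is computed with $\alpha=\log q/\log\rho_k$.
\item If $q>\rho_k$, then there are two networks with matrix $A$ and different values of $I_k$ whose entire records have the same law.
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix~\ref{x:known}.\end{proof}

Knowing the graph therefore does not move the threshold. Reading while silent moves it considerably, because the opinions of others wash out the withheld evidence. An agent that averages $d$ accounts daily, including its own, has threshold $p=1-(1-\delta)/d$.

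As an illustration of model~\eqref{eq:post}, take the value $\delta=0.05$ from the simulations of~\cite{source}. The two thresholds are then $p=0.05$ and $p=0.0975$. At $p=1/14$, or one post per fortnight, the best possible rate is about $T^{-0.31}$. For the value $\delta=10^{-4}$ used in their Twitter study, and at most $2000$ days, every $W_j$ is below $1.23$, so the reweighting inflates the noise very little.

\section{Conclusions}

Whether influencers can be discovered from selectively timed posts depends on how the posting rate compares with the forgetting rate. Above the threshold $p=\delta$, a closed-form estimator attains the minimax rate without modeling why agents speak. At or below it, truthful agents can hide which of them is most influential. The rates are sharp in $T$ only: we have not optimized the constants, and the one in Lemma~\ref{l:exc} is exponentially small in $N$. The case of an unknown graph whose agents read while silent remains open.

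\appendices

\section{Proof of Theorem~\ref{t:cert}}\label{x:cert}

Let $s(i)<i$ be the last day before $i$ on which agent $k$ posted, and let $\omega_i\triangleq\delta\rho^{-(i-s(i))}$. This weight is $\F_{i-1}$-measurable. For $\F_{i-1}$-measurable variables $\phi_i\in[-1,1]$, put
\begin{equation}
\mathsf M_i\triangleq\sum_{t=1}^i\phi_t\omega_t(x_{k,t}-m_k),\qquad \mathsf V_i\triangleq\sum_{t=1}^i\omega_t^2.
\end{equation}
By Hoeffding's lemma, $\exp(\lambda\mathsf M_i-\lambda^2b^2\mathsf V_i/2)$ is a supermartingale for every real $\lambda$. Averaging over a centered Gaussian $\lambda$ of variance $1/(b^2V_0)$ gives the nonnegative supermartingale
\begin{equation}
\sqrt{\frac{V_0}{\mathsf V_i+V_0}}\exp\Big(\frac{\mathsf M_i^2}{2b^2(\mathsf V_i+V_0)}\Big),
\end{equation}
which starts at $1$. By the maximal inequality, it stays below $N/\epsilon$ for all $i$ with probability at least $1-\epsilon/N$. Spell $j$ contributes $\delta^2(W_j^2-1)/(1-\rho^2)\le\delta(W_j^2-1)$ to $\mathsf V_i$. On that event, therefore, $|\mathsf M_i|\le B$ at every posting day $i\le T$.

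We apply this to $N$ choices of $\phi$, each constant within spells. The first $N-1$ are the coordinates of $X_j/(2b)$, and we evaluate them at the last post by day $n$. The last is the indicator that the spell starts on or after day $n$ and has $X_j^\tr v_Z\le0$. It is admissible because $v_Z$ is $\F_n$-measurable, and we evaluate it at the last post by day $T$. With probability at least $1-\epsilon$, we obtain
\begin{equation}
\Big\|\sum_{j\in J_1}X_jM_j\Big\|_2\le2b\sqrt NB,\qquad\Big|\sum_{j\in J_2}M_j\Big|\le B.
\end{equation}
Hence $e\triangleq G^{-1}\sum_{j\in J_1}X_jM_j$ satisfies $\|e\|_2\le D_1$. Lemma~\ref{l:reg} gives $v_Y=a+m_kv_Z+e$, and so
\begin{equation}
Y_j-X_j^\tr v_Y=m_k(Z_j-X_j^\tr v_Z)+M_j-X_j^\tr e.
\end{equation}
It follows that
\begin{equation}
\widehat m_k-m_k=\frac1S\sum_{j\in J_2}(M_j-X_j^\tr e),\qquad \widehat a-a=e-(\widehat m_k-m_k)v_Z.
\end{equation}
Since $\|X_j\|_2\le2b\sqrt N$, both bounds follow.

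\section{Proof of Lemma~\ref{l:exc}}\label{x:exc}

Choose an integer $n_0\ge1$ such that $b\rho^{n_0}\le\delta\eta/2$ and $NC_0q^{n_0}/p\le\epsilon/8$. Consider a block of days $i+1,\dots,i+2n_0+1$. Let $E_i$ be the event that every agent posts at least once during its first $n_0$ days. Summing over the agent and over the day $s\le i$ of its last post gives
\begin{equation}\label{eq:Ei}
\Prob(E_i^c)\le N\sum_{s\le i}C_0q^{i+n_0-s}\le\epsilon/8.
\end{equation}
For an $\F_i$-measurable $w\in\mathbb R^N$, let $E_i(w)$ be the event that agent $k$ posts on the last two days of the block and
\begin{equation}\label{eq:neg}
w^\tr\Lambda_{i+2n_0}\le-\tfrac12\delta\eta\|w\|_1.
\end{equation}
We claim that, with $\kappa_0\triangleq\eta^{N(2n_0+1)}$,
\begin{equation}\label{eq:claim}
\Prob(E_i(w)\mid\F_i)\ge\kappa_0\,\Prob(E_i\mid\F_i).
\end{equation}

Suppose that everyone posts on all the days $i+n_0,\dots,i+2n_0+1$. Then~\eqref{eq:asl} yields
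\begin{equation}
w^\tr\Lambda_{i+2n_0}\le b\rho^{n_0}\|w\|_1+\delta\sum_{t=0}^{n_0-1}\rho^t(A^tw)^\tr x_{i+2n_0-t}.
\end{equation}
Prescribe for $x_{\ell,i+2n_0-t}$ the sign opposite to that of $[A^tw]_\ell$, and prescribe the positive sign wherever this leaves a choice in the block. If the signals in the sum have these signs and magnitude at least $\eta$, then every term is nonpositive and the term $t=0$ is at most $-\delta\eta\|w\|_1$. Thus~\eqref{eq:neg} holds.

Now fix days $t_1,\dots,t_N\in\{i+1,\dots,i+n_0\}$. Let $F$ be the event that each agent $\ell$ makes its first post of the block on day $t_\ell$. Let $\mathcal G_t$ be generated by $\F_t$ together with the signals and coins of each agent $\ell$ through day $t_\ell$. Since a silent agent uses only its own new data, $F\in\mathcal G_i$.

Call day $t$ of the block successful if every agent with $t_\ell<t$ posts on that day, with a signal of the prescribed sign and of magnitude at least $\eta$. On $F$, if the earlier days were successful, all these agents posted on day $t-1$. Their decisions on day $t$ are then functions of $\F_{t-1}$ and of their own new signals and coins. The latter are independent across agents and independent of $\mathcal G_{t-1}$. By Assumption~\ref{a:follow}, day $t$ is successful with probability at least $\eta^N$ given $\mathcal G_{t-1}$. If $F$ occurs and all days are successful, then $E_i(w)$ occurs. Multiplying over days and summing over $(t_1,\dots,t_N)$ proves~\eqref{eq:claim}.

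Divide each half of the record into $n'\triangleq\lfloor n/(2n_0+1)\rfloor$ consecutive blocks. By~\eqref{eq:Ei} and Markov's inequality, with probability at least $1-\epsilon/2$ we have $\sum_i\Prob(E_i\mid\F_i)\ge n'/2$ in both halves, where $i$ runs over the blocks of that half. Let $w$ be measurable at the start of a half. The variables $1_{E_i(w)}-\Prob(E_i(w)\mid\F_i)$ are martingale differences, so their sum has variance at most $n'$. By Chebyshev's inequality, outside a further event of probability $O(1/T)$, the event $E_i(w)$ occurs in at least $\kappa_0n'/4$ blocks.

For $z\in\mathbb R^{N-1}$, define $w_\ell=z_\ell$ for $\ell\ne k$ and $w_k=-\sum_\ell z_\ell$. Then $X_j^\tr z=w^\tr\Lambda_{s_j}$ and $\|w\|_1\ge\|z\|_2$. Taking $z=v_Z$ in the second half gives $|J_2|\ge\kappa_0n'/4$. In the first half, let $z$ range over a fixed finite net of the unit sphere with radius $\delta\eta/(8b\sqrt N)$. Since $\|X_j\|_2\le2b\sqrt N$, every unit vector $z$ then has $|X_j^\tr z|\ge\delta\eta/4$ for at least $\kappa_0n'/4$ spells in $J_1$. Hence $\lambda_{\min}(G)\ge\kappa_0n'\delta^2\eta^2/64$. The total failure probability is $\epsilon/2+O(1/T)$.

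\section{Proof of Theorem~\ref{t:upper}}\label{x:upper}

Fix an agent. At most one of its spells starts on each day $s<T$, and $\Prob(\tau=t\mid\F_s)\le C_0q^{t-1}$. Let $h$ be the least integer with $C_0Tq^h\le\epsilon$. With probability at least $1-\epsilon$, none of these spells is longer than $h$. On that event $V\le\sum_j\rho^{-2\tau_j}1\{\tau_j\le h\}$, and this sum has expectation at most
\begin{equation}\label{eq:V}
\frac{C_0T}{q}\sum_{t=1}^h\Big(\frac q{\rho^2}\Big)^t=
\begin{cases}
O(T),&\alpha>2,\\
O(T\log T),&\alpha=2,\\
O(T^{2/\alpha}),&1<\alpha<2.
\end{cases}
\end{equation}
In the last case we used $q^h\asymp1/T$ and $\rho^h\asymp T^{-1/\alpha}$. All three bounds are $O(T^2r_T^2)$. Take $V_0=T^2r_T^2$. By Markov's inequality, $B=O(Tr_T)$ with probability at least $1-2\epsilon$.

Since $q<\rho$, we also have $\E\sum_{j\in J_1}Z_j\le C_0T\sum_{t\ge1}\rho^{-t}q^{t-1}=O(T)$. Markov's inequality and Lemma~\ref{l:exc} then give $\|v_Z\|_2=O(1)$, $\lambda_{\min}(G)\ge\kappa T$ and $|J_2|\ge\kappa T$ with probability at least $1-2\epsilon$. In view of~\eqref{eq:S}, both $D_1$ and $D_2$ are $O(r_T)$ on these events. Theorem~\ref{t:cert} now shows that $|\widehat m_k-m_k|+\|\widehat a-a\|_2=O(r_T)$ with probability at least $1-5\epsilon$.

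Completing the column multiplies its error by at most $\sqrt N$, and projection onto the simplex does not increase it. Replace $\epsilon$ by $\epsilon/(5N)$, take a union bound over the agents, and apply~\eqref{eq:pert}.

\section{Proof of Theorem~\ref{t:disguise}}\label{x:disguise}

\emph{Reduction to one spell.} The rules constructed here and below depend on $\F_s$ only through $\Lambda_s$. Give every potential spell $(k,s)$ its own independent stream of signals and coins. This does not change the law of the record, because the stream used on a given day is chosen before that day. The outcome $(\tau,y_{k,s+\tau})$ can now be drawn on day $s$. Given the earlier draws, it has a law $Q_k(\Lambda_s)$. The record is a function of these draws, and this function does not involve $A$. It therefore suffices to make $Q_k^+(\Lambda)=Q_k^-(\Lambda)$ for all $k$ and $\Lambda$.

\emph{Filling scheme.} We recall the construction underlying~\cite{rost,griffeath,pitman}. Consider two Markov chains on $\mathbb R$ whose kernels $P^\pm$ have densities, started from point masses $\sigma_0^\pm$. For $t\ge1$, define the densities
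\begin{equation}
\pi_t\triangleq\min(\sigma_{t-1}^+P^+,\ \sigma_{t-1}^-P^-),\qquad \sigma_t^\pm\triangleq\sigma_{t-1}^\pm P^\pm-\pi_t.
\end{equation}
If chain $\pm$ is still running at time $t$ and is in state $y$, stop it with probability $\pi_t(y)/(\sigma_{t-1}^\pm P^\pm)(y)$, where $0/0=1$. By induction, its state has density $\pi_t$ on $\{\tau=t\}$ and $\sigma_t^\pm$ on $\{\tau>t\}$. The functions $\sigma_t^+$ and $\sigma_t^-$ have equal mass, and their minimum is zero. Hence
\begin{equation}\label{eq:fill}
\Prob(\tau>t)=\tfrac12\|\sigma_t^+-\sigma_t^-\|_1,\qquad \sigma_t^+-\sigma_t^-=\sigma_{t-1}^+P^+-\sigma_{t-1}^-P^-.
\end{equation}
If this probability tends to zero, the stopping time and stopped state have the same joint law for both chains.

\emph{Application.} Let $P^+=P^-=P$ be the kernel of $y\mapsto\rho y+\delta x_{k,i}$, and start the chains at $\nu^\pm\triangleq(a_k^\pm)^\tr\Lambda_s$. Then $\sigma_t^+-\sigma_t^-=(\sigma_0^+-\sigma_0^-)P^t$. The two laws on the right differ by a translation of $\rho^t(\nu^+-\nu^-)$. A density $f$ of total variation at most $\Gamma$ satisfies
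\begin{equation}\label{eq:shift}
\|f-f(\cdot-z)\|_1\le\Gamma|z|.
\end{equation}
Conditioning on all signals but the last therefore gives $\|\sigma_t^+-\sigma_t^-\|_1\le\Gamma\rho^t|\nu^+-\nu^-|/\delta$. Since $|\nu^+-\nu^-|\le b\|a_k^+-a_k^-\|_1$, this proves~\eqref{eq:disguise} and the theorem.

\section{Proof of Theorem~\ref{t:lower}}\label{x:lower}

\emph{The two networks.} Define a probability density by
\begin{equation}\label{eq:f}
f(x)\propto\exp\Big(\frac x2-\frac1{b^2-x^2}\Big)\,1\{|x|<b\}.
\end{equation}
Give every agent the likelihoods $L_k(\zeta|\theta_0)=f(\zeta)$ and $L_k(\zeta|\theta_1)=f(-\zeta)$, and let $\theta^\star=\theta_0$. Then $x_{k,i}=\zeta_{k,i}$ has density $f$ and mean $m>0$. Note that $f^{1/K}$ is Lipschitz for every $K\ge1$. Choose $\eta_0\in(0,1/2]$ such that $p\,\Prob(\pm x_{k,i}\ge\eta_0)\ge2\eta_0$ for both signs.

Let $e_1,e_2$ be the first two basis vectors. For $0<\Delta\le1/(2N)$, put
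\begin{equation}
A^\pm\triangleq\tfrac1N\one\one^\tr\pm\Delta(e_1-e_2)e_1^\tr.
\end{equation}
If $\one^\tr w=0$, then $\|A^\pm w\|_1=2\Delta|w_1|\le\|w\|_1/2$, so~\eqref{eq:conn} holds. The Perron vectors satisfy
\begin{equation}
u^\pm=\tfrac1N\one\pm\Delta u_1^\pm(e_1-e_2),\qquad u_1^\pm=\frac1{N(1\mp\Delta)}.
\end{equation}
Thus agent $1$ leads under $A^+$ and agent $2$ leads under $A^-$, each by at least $m\Delta/(2N)$. Also, $I_1^+-I_1^-\ge2m\Delta/N$ and $\|A^+-A^-\|_{\rm F}\ge2\Delta$. It remains to construct admissible rules that give the third assertion when $\Delta$ is a small constant multiple of $r_T$.

If $\alpha\le1$, then $\rho\le q$. Apply Theorem~\ref{t:disguise} with a fixed $\Delta$ so small that~\eqref{eq:disguise} is at most $\eta_0\rho^t$. Assumption~\ref{a:tail} holds, and so does Assumption~\ref{a:follow}, because $\Prob(\tau>1\mid\F_s)\le\eta_0$. This settles that case.

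From now on let $\alpha>1$, so that $\gamma\triangleq\sqrt{q/\rho}<1$. All agents other than agent $1$ post daily.

\emph{A moment bound.} Consider a spell of agent $1$. Its starting beliefs $\nu^\pm=(a_1^\pm)^\tr\Lambda_s$ differ by at most $4b\Delta$. Let $f_t^\pm$ be the law of the belief after $t$ steps of the kernel $P$ from Appendix~\ref{x:disguise}, without stopping. For $t\ge1$ we identify it with its density. Put
\begin{equation}
g_t\triangleq\tfrac12(f_t^++f_t^-),\qquad d_t\triangleq\tfrac12(f_t^+-f_t^-),\qquad R_t\triangleq d_t/g_t,
\end{equation}
with $R_t=0$ where $g_t=0$. For every integer $K\ge2$,
\begin{equation}\label{eq:mom}
\int|R_t|^Kg_t\le C_K(\Delta\rho^t)^K,\qquad t\ge1.
\end{equation}
To see this, let $\Phi(r,r')\triangleq|r-r'|^K/(r+r')^{K-1}$. The integral equals $\frac12\int\Phi(f_t^+,f_t^-)$. The function $\Phi$ is jointly convex, being a perspective of $|\cdot|^K$. Condition on the first $t-1$ signals and apply Jensen's inequality. This replaces $f_t^\pm$ by two translates of the density of $\delta x_{1,i}$, at distance at most $4b\Delta\rho^t$. The mean value theorem gives $\Phi(r,r')\le K^K|r^{1/K}-(r')^{1/K}|^K$. Since $f^{1/K}$ is Lipschitz with bounded support,~\eqref{eq:mom} follows.

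\emph{The posting rule.} Fix a horizon $h\ge1$. For $1\le t<h$, let
\begin{equation}
\vartheta_t\triangleq\frac{1-\gamma}2\gamma^{h-t}q^t,\qquad \beta_t\triangleq q\beta_{t-1}-\vartheta_t,
\end{equation}
with $\beta_0\triangleq1$ and $\beta_h\triangleq0$. Since $\sum_{t<h}\vartheta_tq^{-t}\le1/2$, we have
\begin{equation}\label{eq:beta}
\vartheta_t\le\tfrac12q^t\le\beta_t\le q^t\quad(1\le t<h),\qquad \beta_{t-1}-\beta_t\ge\tfrac12pq^{t-1}\quad(1\le t\le h).
\end{equation}
Also let
\begin{equation}
\Sigma\triangleq\sum_{t=1}^h(q/\rho^2)^t,\qquad c_t\triangleq1-\frac1\Sigma\sum_{j=1}^t(q/\rho^2)^j,
\end{equation}
so that $c_t$ decreases from $c_0=1$ to $c_h=0$. On day $t$ of the spell, an agent with belief $y$ stays silent with probability
\begin{equation}\label{eq:chi}
\chi_t^\pm(y)\triangleq\frac{\beta_t\pm c_tR_t(y)}{\beta_{t-1}\pm c_{t-1}R_t(y)}\qquad\text{if }t<h\text{ and }|R_t(y)|<\vartheta_t.
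\end{equation}
Otherwise $\chi_t^\pm(y)\triangleq0$. The numerator in~\eqref{eq:chi} is positive by~\eqref{eq:beta}. Moreover, $q$ times the denominator exceeds the numerator by $\vartheta_t\pm(qc_{t-1}-c_t)R_t(y)>0$. Hence $0\le\chi_t^\pm\le q$. By the choice of $\eta_0$, both networks belong to $\mathcal M_0$.

\emph{The law of a spell.} Fix one of the two signs and omit it from superscripts. Let $\widetilde\sigma_t$ and $\widetilde\pi_t$ be the densities of the belief on $\{\tau>t\}$ and on $\{\tau=t\}$. We compare them with the signed targets
\begin{equation}
\sigma_t\triangleq\beta_tg_t\pm c_td_t,\qquad
\pi_t\triangleq\sigma_{t-1}P-\sigma_t=\pi_t^0\pm(c_{t-1}-c_t)d_t,
\end{equation}
where $\pi_t^0\triangleq(\beta_{t-1}-\beta_t)g_t$ is common to both networks. Note that $\widetilde\sigma_0=\sigma_0$. Put $z_t\triangleq\sigma_t1\{|R_t|\ge\vartheta_t\}$ for $t<h$, and $z_h\triangleq0$. By construction, $\chi_t\cdot(\sigma_{t-1}P)=\sigma_t-z_t$. Therefore,
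\begin{equation}
\begin{aligned}
\widetilde\sigma_t-\sigma_t&=\chi_t\cdot\big[(\widetilde\sigma_{t-1}-\sigma_{t-1})P\big]-z_t,\\
\widetilde\pi_t-\pi_t&=(1-\chi_t)\cdot\big[(\widetilde\sigma_{t-1}-\sigma_{t-1})P\big]+z_t.
\end{aligned}
\end{equation}
Add the $L^1$ norms of the two lines and sum over $t$. Since $P$ is an $L^1$ contraction, the terms in $\widetilde\sigma-\sigma$ telescope, and
\begin{equation}\label{eq:tele}
\sum_{t=1}^h\|\widetilde\pi_t-\pi_t\|_1\le2\sum_{t<h}\|z_t\|_1.
\end{equation}
Fix $K\ge5$ with $\gamma^K<q$. By~\eqref{eq:mom} and~\eqref{eq:beta},
\begin{equation}\label{eq:z}
\|z_t\|_1\le(\beta_t+\vartheta_t)\vartheta_t^{-K}\int|R_t|^Kg_t
\le Cq^h\big(\Delta(\rho/q)^h\big)^K(\gamma^K/q)^{h-t}.
\end{equation}
The last factor is summable over $t<h$. Using~\eqref{eq:mom} with exponent $2$, we also get
\begin{equation}\label{eq:chi2}
\sum_{t=1}^h\int\frac{(\pi_t-\pi_t^0)^2}{\pi_t^0}\le C\Delta^2\sum_{t=1}^h(c_{t-1}-c_t)^2\frac{\rho^{2t}}{q^t}=\frac{C\Delta^2}\Sigma.
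\end{equation}
All these densities vanish where $g_t=0$. Elsewhere, comparison with $\sqrt{\max(\pi_t,0)}$ gives
\begin{equation}
\Big(\sqrt{\widetilde\pi_t}-\sqrt{\pi_t^0}\Big)^2\le2|\widetilde\pi_t-\pi_t|+2(\pi_t-\pi_t^0)^2/\pi_t^0.
\end{equation}
Let $H^2\triangleq\sum_t\int(\sqrt{\widetilde\pi_t^+}-\sqrt{\widetilde\pi_t^-})^2$ be the squared Hellinger distance between the two laws of the spell. The triangle inequality through $\pi^0$, with~\eqref{eq:tele}--\eqref{eq:chi2}, yields
\begin{equation}\label{eq:H}
H^2\le C\Big[\frac{\Delta^2}\Sigma+q^h\big(\Delta(\rho/q)^h\big)^K\Big],
\end{equation}
where $C$ does not depend on $h$, $\Delta$ or $\Lambda_s$.

\emph{Choice of horizon.} Let $\Delta=c_*r_T$ with $0<c_*\le1$.
\begin{itemize}
\item If $\alpha>2$, take $h=1$.
\item If $\alpha=2$, take $h=\lceil\log T/(4\log(1/\rho))\rceil$. Then $\Sigma=h$ and $\Delta(\rho/q)^h=O(c_*T^{-1/4}\sqrt{\log T})$.
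\item If $1<\alpha<2$, take $h=\lceil\log T/\log(1/q)\rceil$. Then $q^h\asymp1/T$, $(\rho/q)^h\asymp1/r_T$, and $\Sigma\ge(q/\rho^2)^h\asymp Tr_T^2$.
\end{itemize}
In each case,~\eqref{eq:H} gives $H^2\le C'c_*^2/T$.

Finally, generate the record by successive draws, as in Appendix~\ref{x:disguise}. At most $T$ draws belong to agent $1$, and each has conditional Hellinger affinity at least $1-C'c_*^2/(2T)$. All other draws have identical conditional laws in the two networks. Integrating out the draws from last to first shows that the joint affinity is at least $1-C'c_*^2/2$. The total variation distance between the records is thus at most $c_*\sqrt{C'}$, which is below $1/2$ for small $c_*$.

\section{Proof of Theorem~\ref{t:known}}\label{x:known}

For the first part, the error $\widetilde m_k-m_k$ has the denominator of~\eqref{eq:known} and the numerator $\delta\sum_j\sum_{t\le\tau_j}\rho_k^{-t}(x_{k,s_j+t}-m_k)$. The latter is the martingale of Appendix~\ref{x:cert} at the last posting day, with $\phi\equiv1$ and with $\rho_k$ in place of $\rho$. Since $1-\rho_k^2\ge\delta$, that argument and~\eqref{eq:V} apply unchanged. They bound the numerator by $O(Tr_T)$ with probability at least $1-3\epsilon$. On the same event, no spell starting before day $T$ is longer than $h=O(\log T)$, so the denominator is at least $\delta(T-h)$.

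For the second part, let $f^-=f$ be the density~\eqref{eq:f}, with mean $m$ and total variation $\Gamma\ge1/b$. Define $f_*$ by the same formula with $m/2$ in place of $b$, and put $f^+\triangleq(1-\Delta)f+\Delta f_*$. Both $f^\pm$ satisfy $f^\pm(-x)=e^{-x}f^\pm(x)$, so they define likelihood pairs as in Appendix~\ref{x:lower}. Their means are positive and different. Give these likelihoods to agent $k$, and let the other agents have fixed likelihoods and post daily.

Since $A$ is the same in both networks, the record is the same function of the spell outcomes $(\tau_j,\Xi_j)$. It suffices to match the laws of these outcomes. Apply the filling scheme to the kernels $P^\pm$ of $y\mapsto\rho_ky+\delta x$ with $x\sim f^\pm$, both started at $0$. By~\eqref{eq:Xi}, the stopped state is $\Xi_j$. Iterating~\eqref{eq:fill} gives
\begin{equation}
\sigma_t^+-\sigma_t^-=\sum_{j=0}^{t-1}\sigma_j^+(P^+-P^-)(P^-)^{t-1-j}.
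\end{equation}
We have $P^+-P^-=\Delta(P_*-P^-)$, where $P_*$ is the kernel with signal density $f_*$. Replacing one signal moves the state $r$ steps later by at most $2b\delta\rho_k^r$. For a nonnegative measure $\sigma$, applying~\eqref{eq:shift} to the last signal therefore gives
\begin{equation}
\|\sigma(P^+-P^-)(P^-)^r\|_1\le2b\Gamma\Delta\,\rho_k^r\,\|\sigma\|_1,\qquad r\ge1.
\end{equation}
This also holds for $r=0$, since $b\Gamma\ge1$. With $\lambda\triangleq b\Gamma\Delta$, we obtain
\begin{equation}
\Prob(\tau>t)\le\lambda\Psi_t,\qquad \Psi_t\triangleq\sum_{j=0}^{t-1}\rho_k^{t-1-j}\Prob(\tau>j).
\end{equation}
Here $\Psi_1=1$ and $\Psi_{t+1}=\rho_k\Psi_t+\Prob(\tau>t)\le(\rho_k+\lambda)\Psi_t$. Hence $\Prob(\tau>t)\le\lambda(\rho_k+\lambda)^{t-1}$. Choosing $\Delta>0$ so that $\lambda\le q-\rho_k$ makes this at most $q^t$. Assumption~\ref{a:tail} then holds, and the two records have the same law.

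\end{document}
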